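# The Label Spaces to Which PATE Scales: Private Aggregation and Property A

Claude

*Autonomous unpublished manuscript*

## Abstract

Models trained on sensitive data are increasingly asked for structured outputs, such as locations, positions in a taxonomy, or sequences. *Private Aggregation of Teacher Ensembles* (PATE) protects such data by releasing only what independently trained teachers agree on. With structured outputs, however, good teachers agree only approximately, and no label need receive two votes. Aggregators have been designed for particular output spaces, but it has not been known which spaces admit one.

We answer this question for every metric on the labels. If any differentially private aggregator does better than the trivial one, with any finite $\varepsilon$, then the labels can be merged at random into small classes that rarely separate nearby labels. Hence, for a fixed number of teachers, a noisy plurality vote over randomly merged classes is optimal up to a constant factor on every label space. The constant is a tower in the number of teachers, and we show that it must be. As a consequence, learnability implies private prediction, and noise-tolerant learnability implies private teacher–student learning, exactly when the label space has a small-scale form of Yu's property A from geometric group theory.

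## 1 Introduction

PATE (Papernot et al., 2017) trains teachers on disjoint parts of a sensitive dataset, aggregates their predictions with noise, and trains a student on the answers. Its privacy guarantee asks nothing of the learning algorithm, so its reach is set by the aggregator.

Papernot et al. (2018) asked how far that reach extends as the output space grows, and took PATE from 10 classes to 150. Two of their steps are our starting point. Their Confident aggregator declines to answer unless one class has many votes. And before training, they merged classes that were too similar to tell apart.

In a large label space, nearly every label has near-duplicates. We model this with a metric on the labels. The teachers' answers lie within distance $r$ of each other, and the aggregator must privately return a label within distance $R$ of them. Merging and then voting is one way to do this. It looks crude, since it discards the geometry before seeing the answers. An aggregator could instead use their mean, their median, or any other feature of their configuration.

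Our main result is that these alternatives do not enlarge the set of label spaces on which aggregation is possible. From any private aggregator we extract a random way to merge classes (Theorem 5). The hypothesis is as weak as it can be. With $k$ teachers, an $(\varepsilon,\delta)$-private aggregator can always succeed with probability $k\delta$ by publishing a random teacher's answer. We assume only that it does better than this, for some finite $\varepsilon$.

This has three consequences:

- **One mechanism suffices.** For fixed $k$, $\varepsilon$ and $\delta$, merging and voting achieves the best ratio $R/r$ up to a constant that does not depend on the label space (Corollary 6).
- **Scalability is a geometric property.** A bounded number of teachers suffices at all scales exactly when the space has property A (Corollary 7).
- **So is private learnability.** For a bounded metric loss, all learnable problems can be solved privately exactly when the space has the small-scale form of this property (Theorem 9).

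The extraction loses a factor that is a tower of height about $k$, and this cannot be avoided. On graphs of large girth no useful merging exists, yet we give an aggregator that needs only about $\log^* r$ teachers (Theorem 8).

Section 2 discusses related work, and Section 3 gives definitions and the idea of the proof. Section 4 states our results on aggregation, Section 5 applies them to learning, and Section 6 concludes. All proofs are in the appendices.

## 2 Related Work

PATE is an instance of sample-and-aggregate (Nissim et al., 2007). Aggregators for approximately agreeing answers are known in Euclidean space (Tsfadia et al., 2022), and in convex semimetric spaces that come with a suitable noise mechanism (Ashtiani & Liaw, 2022). Afzali, Ashtiani & Smith (2026) study black-box evaluation of high-dimensional functions. Lower bounds for averaging come from fingerprinting codes (Bun et al., 2014; Peter et al., 2024), which need many independent coordinates. We know of no earlier condition that is both necessary and sufficient for a general metric.

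Learning guarantees for PATE were proved by Bassily et al. (2018) and Liu et al. (2021). With unlabeled public data, every VC class is privately learnable (Beimel et al., 2013; Alon, Bassily & Moran, 2019). Hopkins et al. (2022) treat more general losses through discretization. Afzali et al. (2026) show that distributions learnable in total variation are privately learnable. There the data are drawn from the object being estimated, whereas we fix the loss and allow every statistical model.

The positive half of our equivalence uses known tools. It combines correlated sampling (Kleinberg & Tardos, 2002) with the release of a stable plurality (Thakurta & Smith, 2013). Similar combinations appear in Dwork & Lei (2009), Ghazi et al. (2021) and Cohen et al. (2023b).

Our contribution is the converse. It does not follow from conversions of privacy to replicability (Bun et al., 2023). Those make two samples from the same distribution agree, while merging must make two different labels agree. Our use of Ramsey's theorem follows Alon, Livni, Malliaris & Moran (2019), and Bun et al. (2015) gave the first $\log^*$ lower bound. Both concern linear orders, where merging is easy. Stemmer & Tsfadia (2026) prove private learning lower bounds on purpose-built graphs. Our argument has to work on whichever graph obstructs merging.

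Property A is due to Yu (2000), and we use the formulation of Higson & Roe (2000). Its duality with expansion is known (Brodzki et al., 2013; Elek, 2021), as is its failure for large girth (Willett, 2011). Zahradník (1976) studied the small-scale condition for normed spaces.

## 3 Background and Overview

### 3.1 PATE with a Metric on the Labels

The labels form a countable metric space $(Y,d)$ with a fixed enumeration. We write $B(y,R)$ for the closed ball. On a given query, teachers trained on disjoint i.i.d. samples give i.i.d. answers. An *aggregator* is a randomized map $\mathcal M\colon Y^k\to Y\cup\{\bot\}$, where $\bot$ means that no answer is given.

**Definition 1.** $\mathcal M$ is *$(r,R,p)$-accurate* if the following holds for every distribution $P$ whose support is finite and has diameter at most $r$. Given $k$ independent draws from $P$, with probability at least $p$ it returns a label within $R$ of the support of $P$.

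This asks less than accuracy on every input of diameter $r$, which makes our lower bounds stronger. Both of our aggregators meet the worst-case requirement.

### 3.2 Differential Privacy

**Definition 2** (Dwork et al., 2006). $\mathcal M$ is *$(\varepsilon,\delta)$-private* if, for all inputs $D,D'$ that differ in one entry and all sets $A$ of outputs,
$$\Pr[\mathcal M(D)\in A]\le e^{\varepsilon}\Pr[\mathcal M(D')\in A]+\delta .$$

Each training example affects one teacher, so a private aggregator protects the training data.

For $k\delta\le1$, consider the aggregator that returns a uniformly random entry with probability $k\delta$, and $\bot$ otherwise. It is $(0,\delta)$-private and $(r,0,k\delta)$-accurate on every space. This is the baseline to beat.

### 3.3 Merging Classes and Property A

**Definition 3.** A *merging scheme of radius $R$* assigns to each $y\in Y$ a probability distribution $\mu_y$ on $B(y,R)$. Its *cost at scale $r$* is
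$$\sup_{d(y,y')\le r}\mathrm{TV}(\mu_y,\mu_{y'}).$$
We write $\eta(r,R)$ for the infimum of the cost over all such schemes.

Here $\mu_y$ is the law of the representative to which $y$ is rounded. The function $\eta$ is nondecreasing in $r$ and nonincreasing in $R$. For finite $Y$, an optimal scheme is the solution of a linear program of size polynomial in $|Y|$ (cf. Krauthgamer & Roughgarden, 2011).

We use two limiting conditions:

- $Y$ has **property A** if $\lim_{R\to\infty}\eta(r,R)=0$ for every $r$.
- $Y$ has **uniform property A** if $\lim_{r\to0}\eta(r,R)=0$ for every $R>0$.

When the balls of each radius have bounded cardinality, the first is equivalent to Yu's definition (Higson & Roe, 2000).

### 3.4 Why Privacy Forces Merging

It is tempting to let $\mu_y$ be the law of $\mathcal M(y,\dots,y)$ and apply group privacy. But group privacy says nothing once $k$ exceeds about $\varepsilon^{-1}\log(1/\delta)$. A stable plurality vote, for instance, nearly always maps $(y,\dots,y)$ to $y$, and merges nothing.

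We argue indirectly. If no good merging scheme exists, then $Y$ contains a graph with short edges in which every set of small diameter expands. We place the teachers along a random walk on this graph, at random times chosen from $k$ blocks. Three facts then conflict.

1. By privacy, part of the output distribution survives averaging over the times within the blocks.
2. By Ramsey's theorem, the blocks can be chosen so that this part barely changes when they are moved to the far future.
3. By expansion, the past and the far future of the walk cannot both single out the same nearby label.

## 4 A Universal Aggregation Mechanism for PATE

### 4.1 The Merged-Plurality Aggregator and Its Guarantee

Algorithm 1 rounds all answers with shared randomness, then makes a noisy consensus check like that of the Confident aggregator.

> **Algorithm 1 – Merged-Plurality Aggregator.**
> **Input:** answers $y_1,\dots,y_k$, a merging scheme $\mu$, and $\varepsilon$.
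> 1. Draw independent standard exponential variables $E_z$ for $z\in Y$. Let $\psi(y)=\arg\min_z E_z/\mu_y(z)$.
> 2. Let $z^*$ be the first most frequent value among $\psi(y_1),\dots,\psi(y_k)$, and let $n^*$ be its count.
> 3. Return $z^*$ if $n^*+\mathrm{Lap}(1/\varepsilon)\ge 2k/3$. Otherwise return $\bot$.

**Proposition 4.** *Let $k\ge 6+6\varepsilon^{-1}\ln(1/\delta)$. Then Algorithm 1 is $(\varepsilon,\delta)$-private.*

*Suppose that $\mu$ has radius $R$ and cost at most $c$ at scale $r$, and that each answer is within $r$ of a fixed label $y^*$ with probability at least $1-\beta$. Then the output is within $R$ of $y^*$ with probability at least $1-6\beta-12c-\delta$.*

The number of teachers does not depend on $Y$.

### 4.2 Every Private Aggregator Yields a Merging Scheme

Our main theorem is the converse.

**Theorem 5.** *For all $k\ge1$, $\varepsilon<\infty$ and $\gamma,\phi\in(0,1)$ there is an integer $L=L(k,\varepsilon,\gamma,\phi)$, with*
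$$\log^* L\le k+\log^*\frac{k(1+\varepsilon)}{\gamma\phi}+O(1),$$
*such that the following holds for every $Y$ and all $r,R,\delta$. If $Y$ has an $(\varepsilon,\delta)$-private, $(r,R,k\delta+\gamma)$-accurate aggregator for $k$ teachers, then*
$$\eta\big(r/L,\;2R+6r\big)\le 2\phi .$$

The proof, in Appendix B, uses the privacy inequality only between inputs of diameter at most $r$. It therefore also covers data-dependent guarantees, like those of Papernot et al. (2018), that are strong only when the teachers are close to consensus.

To compare mechanisms, we define two notions of distortion:

- $D_{\rm opt}(Y)$ is the infimum of those $D\ge1$ for which, at every $r>0$, some $(\varepsilon,\delta)$-private aggregator for $k$ teachers is $(r,Dr,2/3)$-accurate.
- $D_{\rm merge}(Y)$ is the infimum of those $D\ge 1$ for which $\eta(r,Dr)<1/50$ at every $r>0$.

Algorithm 1 achieves every distortion above $D_{\rm merge}(Y)$.

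**Corollary 6.** *Fix $\varepsilon$, $\delta\le1/100$, and $k$ with $6+6\varepsilon^{-1}\ln(1/\delta)\le k\le1/(3\delta)$. Let $L=L(k,\varepsilon,1/3,1/200)$. Then for every $Y$,*
$$D_{\rm opt}(Y)\le D_{\rm merge}(Y)\le 8L\cdot D_{\rm opt}(Y).$$

Known random partitions bound $D_{\rm merge}$ by $O(1)$ for trees and planar graphs (Klein et al., 1993) and by $O(\log N)$ for any $N$ labels (Bartal, 1996). Cubic graphs of logarithmic girth have $D_{\rm merge}=\Omega(\log N)$ (Appendix C.1). So with a fixed ensemble, the worst-case distortion on $N$ labels is $\Theta(\log N)$.

**Corollary 7.** *$Y$ has property A if and only if there are $k$, $\varepsilon$, $\delta$ and $p>k\delta$ with the following property: for every $r$ there is an $R$ for which some $(\varepsilon,\delta)$-private aggregator for $k$ teachers is $(r,R,p)$-accurate.*

### 4.3 The Tower Is Necessary

A graph of large girth looks like a tree near the teachers, so their answers have a median. However, there is no public root from which to search for it. We show that a point near it can still be released.

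**Theorem 8.** *Let $r\ge2$ be an integer, let $Y$ be a finite connected cubic graph of girth at least $40r$, and let $\varepsilon\le1$.*

1. *Merging fails even for adjacent labels: $\eta(1,8r)\ge1/3$.*
2. *Every $(\varepsilon,\delta)$-private, $(r,r,2/3)$-accurate aggregator with $k\delta\le1/3$ has $k=\Omega(\log^*r)$.*
3. *There is an $(\varepsilon,\delta)$-private, $(r,r,2/3)$-accurate aggregator with*
$$k=\frac{\log^*r}{\varepsilon}\cdot\mathrm{polylog}\frac{\log^*r}{\varepsilon\delta}.$$

Take $\varepsilon=1$, $\delta=k^{-2}$ and $\phi<1/6$. By parts 1 and 3, Theorem 5 can hold on this space only if $L>r$. Thus $L$ must be a tower of height $k^{1-o(1)}$.

## 5 Consequences for Learning

So far the teachers were black boxes. We now show that the same condition governs algorithms that see the training data and may be tailored to the task.

Let $Y$ have diameter at most 1, and let all data domains be countable. The *risk* of $h\colon X\to Y$ is $\mathbb E\,d(h(x),y)$.

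**Non-private tasks.** A class $\mathcal H$ is *learnable* if, for every $\alpha>0$, some learner with a fixed finite sample size has expected risk at most $\alpha$ on every distribution realizable by $\mathcal H$.

It is *tolerantly learnable* if, for some $\nu>0$ depending on $\alpha$, this holds whenever a member of $\mathcal H$ has risk at most $\nu$. A student needs this tolerance because its labels are approximate. Agnostic learnability implies it.

A parameter $\theta(Q)\in Y$ of a family of distributions is *estimable* if, for every $\alpha>0$, some estimator with a fixed finite sample size has expected error at most $\alpha$ throughout the family.

**Private tasks.** In this section, an algorithm with $n$ sensitive examples is *private* if it is $(1,1/(4n))$-private. A *private predictor* returns a label for one fresh query. A *semi-private learner* also receives unlabeled public examples and returns a hypothesis. Both must reach every expected risk $\alpha>0$ on all realizable distributions.

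**Theorem 9.** *The following are equivalent.*

1. *$Y$ has uniform property A.*
2. *For every $R>0$ there are $r>0$, $k$, $\varepsilon$, $\delta$ and $p>k\delta$ for which some $(\varepsilon,\delta)$-private aggregator for $k$ teachers is $(r,R,p)$-accurate.*
3. *Every learnable class with labels in $Y$ has a private predictor.*
4. *Every tolerantly learnable class with labels in $Y$ has a semi-private learner.*
5. *Every estimable parameter with values in $Y$ is privately estimable.*

*When these hold, items 3–5 are achieved for any $\varepsilon,\delta>0$ by running the non-private algorithm on disjoint samples and applying Algorithm 1.*

Item 4 says that if any method makes all tolerantly learnable classes private on a label space, then PATE does. Any number of unrelated classes qualifies, and so does any totally bounded space. A space that contains cubic graphs of unbounded girth, each rescaled so that its shortest cycle has the same fixed length, does not.

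## 6 Conclusions

Merging ambiguous classes and abstaining without consensus were introduced into PATE as practical measures. Together they are universal: every private aggregator that beats the trivial one yields a way to merge classes. Property A thus identifies the label spaces to which a fixed ensemble scales.

Our results do not give the best trade-off between distortion and a growing number of teachers. Theorem 8 shows that this trade-off cannot be read off from the merging cost alone. Finding the geometric quantity that controls it up to polynomial factors remains open.

## A Appendix: Analysis of the Merged-Plurality Aggregator

*Proof of Proposition 4.* **Privacy.** Fix $\psi$ and two adjacent inputs. Their values of $n^*$ differ by at most 1. If they have the same $z^*$, the Laplace mechanism gives the privacy inequality with $\delta=0$.

Otherwise both have $n^*\le k/2+1$. On each input, the algorithm then answers with probability at most $\Pr[\mathrm{Lap}(1/\varepsilon)\ge k/6-1]\le\delta$. So the two output laws are within $\delta$ in total variation.

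**Accuracy.** The label $\psi(y)$ has law $\mu_y$. For $z$ in the supports of both $\mu_y$ and $\mu_{y'}$, conditioning on $E_z$ gives
$$\Pr[\psi(y)=\psi(y')=z]=\Big(\sum_u\max\Big\{\frac{\mu_y(u)}{\mu_y(z)},\frac{\mu_{y'}(u)}{\mu_{y'}(z)}\Big\}\Big)^{-1}\ge\frac{\min\{\mu_y(z),\mu_{y'}(z)\}}{1+\mathrm{TV}(\mu_y,\mu_{y'})}.$$
Summing over $z$ gives $\Pr[\psi(y)\ne\psi(y')]\le2\,\mathrm{TV}(\mu_y,\mu_{y'})$.

The expected fraction of teachers with $\psi(y_j)\ne\psi(y^*)$ is therefore at most $\beta+2c$. By Markov's inequality, this fraction exceeds $1/6$ with probability at most $6\beta+12c$. If it does not, then $z^*=\psi(y^*)\in B(y^*,R)$ and $n^*\ge5k/6$. The check then fails with probability at most $\delta$. ∎

## B From Private Aggregation to Merging

### B.1 Expanding Graphs

An *$a$-graph* is a nonzero, finitely supported assignment of weights $w(u,v)\ge0$ to unordered pairs of distinct labels with $d(u,v)\le a$. Let $w(u)=\sum_vw(u,v)$. The vertices are the labels with $w(u)>0$.

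The graph is *$(\phi,\Delta)$-expanding* if every vertex set $A$ of $d$-diameter at most $\Delta$ satisfies
$$\sum_{u\in A,\,v\notin A}w(u,v)\ge\phi\sum_{u\in A}w(u).$$
In that case, let $h\ge0$ be supported on a set of diameter at most $\Delta$. Integrating over its level sets gives
$$\sum_{\{u,v\}}w(u,v)\,|h(u)-h(v)|\ge\phi\sum_uw(u)h(u).\tag{1}$$

The next two lemmas are standard in form. We include their proofs for completeness.

**Lemma 10.** *If $\eta(a,\Delta)>2\phi$, there is a $(\phi,\Delta)$-expanding $a$-graph. Conversely, if there is a $(\phi,2R)$-expanding $a$-graph, then $\eta(a,R)\ge\phi$.*

*Proof.* Suppose that no $a$-graph is $(\phi,\Delta)$-expanding, and take any $a$-graph. Remove a set $A$ that violates expansion, together with its incident edges, and repeat on what remains. Vertices that become isolated form singletons.

At each step, $\sum_{u\in A}w(u)$ in the current graph is at most twice the weight removed. So we obtain a partition into sets of diameter at most $\Delta$ that cuts at most a $2\phi$ fraction of the total weight.

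By the minimax theorem, each finite subset of $Y$ has a random partition into such sets that separates each pair at distance at most $a$ with probability at most $2\phi$. Extend it to $Y$ by singletons.

The equivalence relations whose classes have diameter at most $\Delta$ form a compact subset of $\{0,1\}^{Y\times Y}$, and separating a given pair is a clopen event. A weak limit along finite sets exhausting $Y$ therefore has the same guarantee for all pairs. Let $\mu_y$ be the law of the first label in the class of $y$. This scheme shows that $\eta(a,\Delta)\le2\phi$.

For the converse, take any scheme of radius $R$. Apply (1) to $h(u)=\mu_u(z)$, which is supported in $B(z,R)$, and sum over $z$. This gives
$$2\sum_{\{u,v\}}w(u,v)\,\mathrm{TV}(\mu_u,\mu_v)\ge2\phi\sum_{\{u,v\}}w(u,v),$$
so the scheme has cost at least $\phi$. ∎

The *lazy walk* stays put with probability $1/2$, and otherwise follows an edge chosen in proportion to its weight. Its transition operator $K$ is self-adjoint and positive semidefinite on $L^2(\pi)$, where $\pi(u)\propto w(u)$.

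**Lemma 11.** *In a $(\phi,\Delta)$-expanding graph, every set $A$ of diameter at most $\Delta$ satisfies $\|1_AK1_A\|\le1-\phi^2/4$.*

*Proof.* Let $h$ be supported on $A$. Apply (1) to $h^2$, and then Cauchy–Schwarz:
$$\phi\sum_uw(u)h(u)^2\le\Big(\sum_{\{u,v\}}w(u,v)(h(u)-h(v))^2\Big)^{1/2}\Big(2\sum_uw(u)h(u)^2\Big)^{1/2}.$$
The sum in the first bracket equals $2\langle h,(I-K)h\rangle_\pi\sum_uw(u)$. Hence $\langle h,(I-K)h\rangle_\pi\ge(\phi^2/4)\|h\|_\pi^2$. ∎

### B.2 What Privacy Provides

Privacy enters only through the next lemma, a variant of the max-information bound of Rogers et al. (2016). Its error term is close to $k\delta$, where group privacy would give about $e^{k\varepsilon}\delta$.

Write $f(z\mid y)=\Pr[\mathcal M(y)=z]$.

**Lemma 12.** *Let $\mathcal M$ be $(\varepsilon,\delta)$-private, and let $W=(W_1,\dots,W_k)$ have independent entries. Put $Z=\mathcal M(W)$ and $g(z)=\mathbb E f(z\mid W)$. Then for every $\xi>0$,*
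$$\Pr\Big[f(Z\mid W)>\big((1+1/\xi)e^\varepsilon\big)^k\,g(Z)\Big]\le(1+\xi)k\delta .$$

*Proof.* Let $g_i$ be the law of $Z$ given $W_1,\dots,W_i$, so that $g_0=g$ and $g_k=f(\cdot\mid W)$.

Fix $W_1,\dots,W_i$. By independence, $g_{i-1}$ is obtained by resampling the $i$th entry while using the same later entries. Hence $g_i(A)\le e^\varepsilon g_{i-1}(A)+\delta$ for every set $A$.

Take $A_i=\{z:g_i(z)>(1+1/\xi)e^\varepsilon g_{i-1}(z)\}$. Then
$$g_i(A_i)\le \frac{g_i(A_i)}{1+1/\xi}+\delta,$$
so $g_i(A_i)\le(1+\xi)\delta$. Thus $\Pr[Z\in A_i]\le(1+\xi)\delta$. If $Z$ lies in no $A_i$, multiplying the $k$ inequalities bounds $f(Z\mid W)$ as claimed. ∎

### B.3 Expansion Defeats Every Aggregator

Given $k,\varepsilon,\gamma,\phi$, set
$$C=\big((1+4/\gamma)e^\varepsilon\big)^k,\qquad\Lambda=\frac{8C}{\gamma^2},\qquad b=\Big\lceil\frac{5k^2\Lambda^2}{\phi^2}\Big\rceil,\qquad m=\Big\lceil\frac{2k^2}{\gamma}\Big\rceil .$$
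Let $L$ be the least integer such that every coloring of the $(k+1)$-subsets of $[L]$ with $c=(b+1)^k$ colors has a homogeneous set of size $s=(m+k+1)b$.

By Erdős & Rado (1952), $L$ is at most a tower of $k$ twos topped by $O(sc\log c)$. This gives the bound on $\log^*L$ in Theorem 5.

**Theorem 13.** *Suppose that $Y$ has a $(\phi,2R+6r)$-expanding $(r/L)$-graph. Then there is a finite family $\mathcal P$ of distributions, each with finite support of diameter at most $r$, with the following property. For every $(\varepsilon,\delta)$-private aggregator for $k$ teachers, there is a $P\in\mathcal P$ on which its output is within $R$ of the support with probability less than $k\delta+\gamma$.*

*Proof.* Let $X_1,\dots,X_L$ be the stationary lazy walk. Every trajectory has diameter at most $r$. For each trajectory and each nonempty $T\subseteq[L]$, include in $\mathcal P$ the law of $X_t$ for $t$ uniform in $T$.

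Suppose that $\mathcal M$ succeeds with probability at least $k\delta+\gamma$ on all of $\mathcal P$. In particular, $k\delta\le1$. Permuting the inputs at random preserves privacy and success, so we may assume that $\mathcal M$ is symmetric.

For a $k$-subset $\tau$ of $[L]$, let $X_\tau=(X_t)_{t\in\tau}$, and define
$$F_\tau(z)=\sqrt{f(z\mid X_\tau)}\;\mathbf 1\big[d(z,X_{\min\tau})\le R+r\big],\qquad z\in Y.$$
We use the inner product $\langle F,F'\rangle=\mathbb E_X\sum_zF(z)F'(z)$. Each $F_\tau$ is nonnegative and has norm at most 1.

**Choosing the blocks.** Color each set $\sigma=\{t_1<\dots<t_{k+1}\}$ by the vector
$$\Big(\big\lfloor b\,\langle F_{\sigma\setminus\{t_i\}},F_{\sigma\setminus\{t_{i+1}\}}\rangle\big\rfloor\Big)_{i=1}^k .$$
Take a homogeneous set of size $(m+k+1)b$ and split it into consecutive blocks of size $b$. Let $T$ be the union of the first $m$ blocks. Skip one block, and call the remaining ones $J_1<\dots<J_k$.

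For blocks $I=(I_1<\dots<I_k)$, let $G_I$ be the average of $F_\tau$ over all $\tau$ with one element in each block. We will bound $\|G_I\|^2$ from both sides.

**Step 1: for some blocks in $T$, the average is large.** Draw $k$ independent uniform times from $T$. For every trajectory, $\mathcal M$ succeeds with probability at least $k\delta+\gamma$. A successful output is within $R+r$ of every point of the trajectory.

Two of the times share a block with probability at most $\binom k2/m\le\gamma/4$. So there are blocks $I_1<\dots<I_k$ in $T$ such that, for independent uniform times in these blocks,
$$\Pr\big[d(\mathcal M(X_\tau),X_{\min\tau})\le R+r\big]\ge k\delta+3\gamma/4 .\tag{2}$$
This probability is also over the walk.

Condition on the trajectory. The entries of $X_\tau$ are now independent. Put $g(z)=\mathbb E_\tau f(z\mid X_\tau)$ and
$$h(z)=\mathbb E_\tau\Big[F_\tau(z)^2\;\mathbf 1\big[f(z\mid X_\tau)\le Cg(z)\big]\Big].$$
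By (2) and Lemma 12 with $\xi=\gamma/4$, we have $\mathbb E_X\sum_zh(z)\ge\gamma/2$.

Where the indicator holds, $F_\tau(z)\le\sqrt{Cg(z)}$. Hence $h(z)\le\sqrt{Cg(z)}\,G_I(z)$. Since $\sum_zg(z)\le1$, Cauchy–Schwarz gives $\gamma/2\le\sqrt C\,\|G_I\|$. That is,
$$\|G_I\|^2\ge2/\Lambda.\tag{3}$$

**Step 2: the average barely changes when the blocks move.** Replace $I_k$ by $J_k$, then $I_{k-1}$ by $J_{k-1}$, and so on. The blocks stay in increasing order throughout.

Consider the replacement of $I_i$ by $J_i$, and fix the other $k-1$ times. For $t\in I_i\cup J_i$, let $v_t$ be the vector $F_\tau$ with $t$ as its $i$th time. Any two such times occupy positions $i$ and $i+1$ among the $k+1$ times involved. By homogeneity, there is an $a\ge0$ with $\langle v_t,v_{t'}\rangle\in[a,a+1/b]$ for all $t\ne t'$. Therefore
$$\Big\|\frac1b\sum_{t\in I_i}v_t-\frac1b\sum_{t\in J_i}v_t\Big\|^2\le\frac{2b+2b(b-1)(a+1/b)-2b^2a}{b^2}\le\frac4b .$$
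Averaging over the other times and summing over the $k$ replacements gives
$$\|G_I-G_J\|\le\frac{2k}{\sqrt b}<\frac1\Lambda.\tag{4}$$

**Step 3: past and future are nearly orthogonal.** Take $\tau$ from the blocks $I$ and $\tau'$ from the blocks $J$. Let $u=\max\tau$ and $v=\min\tau'$. Because of the skipped block, $v-u\ge b$. Define
$$p_z(x)=\mathbb E[F_\tau(z)\mid X_u=x],\qquad q_z(x)=\mathbb E[F_{\tau'}(z)\mid X_v=x].$$
The Markov property gives $\mathbb E[F_\tau(z)F_{\tau'}(z)]=\langle p_z,K^{v-u}q_z\rangle_\pi$.

The function $p_z$ is supported in $B(z,R+2r)$. A walk of at most $L$ steps from this ball stays in $A=B(z,R+3r)$, whose diameter is at most $2R+6r$. We may therefore replace $K$ by $1_AK1_A$, and Lemma 11 gives
$$\langle p_z,K^{v-u}q_z\rangle_\pi\le(1-\phi^2/4)^b\,\|p_z\|_\pi\|q_z\|_\pi .$$
By Jensen's inequality, $\sum_z\|p_z\|_\pi^2\le1$ and $\sum_z\|q_z\|_\pi^2\le1$. Summing over $z$ and averaging over $\tau,\tau'$, we get
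$$\langle G_I,G_J\rangle\le e^{-b\phi^2/4}<1/\Lambda.\tag{5}$$

**Conclusion.** Since $\|G_I\|\le1$, inequalities (4) and (5) give
$$\|G_I\|^2=\langle G_I,G_J\rangle+\langle G_I,G_I-G_J\rangle<2/\Lambda .$$
This contradicts (3). ∎

### B.4 Putting It Together

*Proof of Theorem 5.* If $\eta(r/L,2R+6r)>2\phi$, Lemma 10 supplies the graph required by Theorem 13. That theorem rules out the aggregator. ∎

*Proof of Corollary 6.* For the first inequality, apply Proposition 4 with $y^*$ any point of the support and $\beta=0$. The success probability is at least $1-12/50-1/100>2/3$.

For the second, suppose that distortion $D\ge1$ is achievable. Theorem 5 gives $\eta(r/L,8Dr)\le1/100$ for every $r$. Hence $D_{\rm merge}\le8LD$. ∎

*Proof of Corollary 7.* If $Y$ has property A, fix $k,\varepsilon,\delta$ as in Corollary 6. For each $r$, choose $R$ with $\eta(r,R)<1/50$ and use Algorithm 1.

Conversely, given $a$ and $\phi$, apply Theorem 5 with $\gamma=(p-k\delta)/2$ and $r=La$. It gives $\eta(a,2R+6r)\le2\phi$ for some finite $R$. ∎

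## C Graphs of Large Girth

This appendix proves Theorem 8.

### C.1 Lower Bounds

Give every edge weight 1. If the girth exceeds $2\Delta+1$, a set $A$ of diameter at most $\Delta$ lies in a ball that induces a tree. So $A$ induces a forest, and at least $3|A|-2|A|=|A|$ edges leave it. The graph is thus $(1/3,\Delta)$-expanding.

Taking $\Delta=16r$ in Lemma 10 proves part 1. The same argument gives $D_{\rm merge}=\Omega(\log N)$ when the girth is $\Omega(\log N)$.

By Theorem 13, an aggregator as in part 2 requires $L(k,\varepsilon,1/3,1/3)>r$. The bound on $\log^*L$ then gives $k=\Omega(\log^*r)$.

### C.2 Depth

Let $S$ be a list of vertices. For a vertex $v$ with neighbor $u$, say that $y$ is *beyond* $u$ if $d(y,u)<d(y,v)$. Define
$$\mathrm{dep}_S(v)=\min_{u\sim v}\#\{y\in S:\ d(y,v)\le r,\ y\text{ is not beyond }u\},$$
and let $D_t(S)=\{v:\mathrm{dep}_S(v)\ge t\}$. We use three facts.

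**(a)** Changing one entry of $S$ changes every depth by at most 1.

**(b)** A vertex $v$ of positive depth lies on the unique shortest path between two entries of $S$, possibly equal, at distance at most $2r$.

This is clear if $v\in S$. Otherwise, two entries within $r$ of $v$ are reached from $v$ through different neighbors. The resulting path has length at most $2r$ and does not backtrack, so by the girth assumption it is the unique shortest path.

**(c)** Suppose that $S$ has diameter at most $r$. The shortest paths between its entries then form a tree $T_S$ of diameter at most $r$. Depth vanishes outside $T_S$ by (b), and on $T_S$ the condition $d(y,v)\le r$ always holds. So depth is the usual halfspace depth in a tree. In particular, each nonempty $D_t(S)$ with $t>0$ is a subtree, and a centroid has depth at least $|S|/2$.

### C.3 The Aggregator

We use the following result of Cohen et al. (2023a). On a finite ordered domain $\mathcal X$, there is an $(\varepsilon,\delta)$-private algorithm that takes
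$$n_0=\varepsilon^{-1}\log^*|\mathcal X|\cdot\mathrm{polylog}(\log^*|\mathcal X|/\delta)$$
elements and, with probability at least $9/10$, returns a point between their minimum and their maximum.

As in Beimel et al. (2013), we select a length first and a point second. Let $k=n_0g$, where $g$ is a sufficiently large multiple of $\log(n_0/\delta)$.

> **Algorithm 2 – Aggregator for graphs of large girth.**
> 1. Split the input $S$ at random into groups $S_1,\dots,S_{n_0}$ of size $g$. Let $\ell_j=\min\{r,\operatorname{diam}D_{g/4}(S_j)\}$, where $\operatorname{diam}\emptyset=0$.
> 2. Apply the algorithm above to $\ell_1,\dots,\ell_{n_0}\in\{0,\dots,r\}$, obtaining $\ell$.
> 3. With the maximum over an empty set equal to 0, score each vertex by
> $$q(v)=\min\Big\{\mathrm{dep}_S(v),\ \max_{u\in B(v,2\ell)}\mathrm{dep}_S(u)-\max_{u\notin B(v,2\ell)}\mathrm{dep}_S(u)\Big\}.$$
> 4. Give each $v$ with $q(v)>0$ the weight $\omega(v)=e^{\varepsilon q(v)}$, give other vertices weight 0, and set $\omega(\bot)=(\ell+1)e^{\varepsilon k/16}$. Sample the output in proportion to $\omega$.

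**Privacy.** Each teacher affects one $\ell_j$, so step 2 is $(\varepsilon,\delta)$-private. Now fix $\ell$ and an arbitrary input. By (a), the score has sensitivity 2.

Fix a vertex of maximum depth. Every $v$ with $q(v)>0$ is within $2\ell$ of it. By (b), such a $v$ also lies on one of at most $k^2$ shortest paths, and each of these meets a ball of radius $2\ell$ in at most $4\ell+1$ vertices. So at most $4k^2(\ell+1)$ vertices have positive score.

Those with $0<q(v)\le2$ therefore have total weight at most $\kappa\,\omega(\bot)$, where $\kappa=4k^2e^{2\varepsilon-\varepsilon k/16}$.

Let $\omega'$ be the weights for an adjacent input, and let $Z,Z'$ be the two total weights. For every set $A$ of outputs,
$$\omega(A)\le e^{2\varepsilon}\omega'(A)+\kappa\,\omega(\bot).$$
The same bound with the inputs exchanged gives $Z'\le(e^{2\varepsilon}+\kappa)Z$. Hence
$$\frac{\omega(A)}Z\le e^{4\varepsilon}\frac{\omega'(A)}{Z'}+(e^{2\varepsilon}+1)\kappa .$$
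By the choice of $g$, the last term is at most $\delta$. The whole algorithm is $(5\varepsilon,2\delta)$-private, and we rescale the parameters.

**Accuracy.** Let $S$ have diameter at most $r$. At vertices of $T_S$, the sets of entries counted in the definition of depth are either all of $S$ or one side of an edge of $T_S$. There are at most $4k+1$ distinct such sets.

By Hoeffding's inequality and a union bound, with probability at least $0.99$ each of these sets has its frequency in every group within $1/8$ of its frequency in $S$. Then
$$D_{3k/8}(S)\subseteq D_{g/4}(S_j)\subseteq D_{k/8}(S)\quad\text{for all }j.$$
So, with probability at least $0.89$,
$$\operatorname{diam}D_{3k/8}(S)\le\ell\le\operatorname{diam}D_{k/8}(S).$$

Assume this, and let $v_0$ be a centroid. The subtree $D_{k/8}(S)$ contains $v_0$ and has diameter at least $\ell$. It therefore contains at least $(\ell+1)/2$ vertices within distance $\ell$ of $v_0$.

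For each such vertex $v$, the ball $B(v,2\ell)$ contains $D_{3k/8}(S)$. The maximum depth is at least $k/2$ inside this ball and less than $3k/8$ outside it. Hence $q(v)\ge k/8$.

Step 4 thus returns $\bot$ with probability at most $2e^{-\varepsilon k/16}\le0.01$. Every other possible output lies in $T_S$, and so is within $r$ of all the teachers. This proves part 3. ∎

## D Proof of Theorem 9

**1 ⇒ 2.** This is Proposition 4, with $k,\varepsilon,\delta$ as in Corollary 6.

**2 ⇒ 1.** Given $R_0$ and $\phi$, take the aggregator for $R=R_0/8$. Decreasing $r$ preserves accuracy, so assume $r\le R$. Theorem 5 gives $\eta(r/L,R_0)\le2\phi$.

**1 ⇒ 3 and 5.** Given $\alpha$, choose $r$ and a scheme of radius $\alpha$ whose cost at scale $r$ is at most $\alpha$. Train independent teachers to expected risk at most $\alpha r$.

For a query $x$, let $\beta(x)$ be the probability that a teacher's answer is more than $r$ from the true label. Markov's inequality gives $\mathbb E\beta(x)\le\alpha$.

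Apply Algorithm 1 with $\delta\le\alpha$, and replace $\bot$ by a fixed label. By Proposition 4, the expected loss is at most $\alpha+6\alpha+12\alpha+\alpha=20\alpha$. The sample size $n$ is logarithmic in $1/\delta$, so we can also arrange $\delta\le1/(4n)$. Estimation is the same argument without a query.

**1 ⇒ 4.** Suppose that the student reaches risk $\alpha$ from $s$ examples with tolerance $\nu\le\alpha$. Label $s$ public examples using one ensemble and the predictor above, tuned to expected loss $\alpha\nu$ and privacy $(\varepsilon/s,\delta/s)$ per query. By composition, the result is $(\varepsilon,\delta)$-private.

Given the teachers, the labeled public examples are i.i.d. By Markov's inequality, with probability at least $1-\alpha$ the target has risk at most $\nu$ under their distribution. In that case the student has expected risk at most $\alpha$ against these labels, and at most $\alpha+\nu$ against the true ones. Its overall expected risk is at most $3\alpha$.

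**If 1 fails, so do 3, 4 and 5.** There are $R_0$ and $\phi>0$ with $\eta(a,R_0)>2\phi$ for all $a>0$. Put $R=R_0/8$ and $r_n=\min\{R,1/n\}$.

Apply Lemma 10 and Theorem 13 with $k=n$, $\varepsilon=1$, $\gamma=1/4$ and $r=r_n$. For each $n$ we obtain a finite family $\mathcal P_n$, with supports of diameter at most $1/n$, such that:

> $(*)$ Every private algorithm with $n$ inputs has, on some $P\in\mathcal P_n$, probability less than $1/2$ of returning a label within $R$ of the support of $P$.

*Estimation.* For $P\in\mathcal P_n$, let an observation be $(n,y)$ with $y\sim P$, and let the parameter be the first label in the support of $P$.

This parameter is estimable to any accuracy $\alpha$. If $n\ge1/\alpha$, return an observed label. The remaining distributions are finite in number, so a bounded sample identifies the true one with high probability.

A private estimator with $n$ samples and expected error at most $R/2$ would contradict $(*)$, by Markov's inequality.

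*The class.* Let $X$ be a disjoint union of sets $U_n$ of size $4(n+1)^2$, and fix a label $y_0$. Let $\mathcal H_n$ consist of the functions that equal $y_0$ outside $U_n$ and map $U_n$ into the support of some $P\in\mathcal P_n$. Each $\mathcal H_n$ is finite. Let $\mathcal H=\bigcup_n\mathcal H_n$.

*The class is tolerantly learnable.* Given $\alpha\in(0,1)$, draw $\lceil\alpha^{-1}\ln(1/\alpha)\rceil$ examples and form these candidates:

- all members of $\mathcal H_n$ with $n\le1/\alpha$;
- the constant $y_0$;
- for each drawn $(x,y)$, with $x\in U_n$, the function equal to $y$ on $U_n$ and to $y_0$ elsewhere.

Their number depends only on $\alpha$. So a second sample of bounded size selects one with expected excess risk at most $\alpha$.

Suppose that $h\in\mathcal H_n$ has risk at most $\alpha^2$. If $n\le1/\alpha$, then $h$ is a candidate. If $U_n$ has mass at most $\alpha$, the constant has risk at most $\alpha^2+\alpha$.

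Otherwise, with probability at least $1-\alpha$ we draw an example in $U_n$. The first such example $(x,y)$ has $\mathbb E\,d(y,h(x))\le\alpha$. Since $h(U_n)$ has diameter at most $\alpha$, its candidate has expected risk at most $\alpha^2+2\alpha$.

In every case the learner's expected risk is at most $5\alpha$. So $\mathcal H$ is tolerantly learnable, and in particular learnable.

*The class is hard under privacy.* Suppose that a private predictor or semi-private learner reaches risk $R/4$ with $n$ sensitive examples. We build an aggregator from it.

Given $y_1,\dots,y_n$, draw $u_0,\dots,u_n$ and any public examples uniformly from $U_n$. Run the algorithm on $(u_i,y_i)_{i=1}^n$ and return its prediction at $u_0$. This aggregator is private.

Fix $P\in\mathcal P_n$, and let $h\in\mathcal H_n$ take independent values from $P$ on $U_n$. The points $u_i$ are distinct with probability at least $7/8$. On that event, the aggregator's run on draws from $P$ can be coupled exactly with the algorithm's run on the target $h$.

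By Markov's inequality, the latter run predicts within $R$ of $h(u_0)$ with probability at least $3/4$. So the aggregator succeeds with probability at least $5/8$ on every $P\in\mathcal P_n$, contradicting $(*)$. ∎
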